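# The Minimax Sample Complexity of Policy Gradient for Uniformly Mixing Risk-Sensitive Exponential Cost MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long one trajectory must be to find an $\epsilon$-stationary policy, no costlier than the initial one, for the long-run exponential cost $\Lambda_\theta(\alpha)$. The state space is general. We assume bounded costs, bounded first and second derivatives of the log-policy, and $m$-step transition densities that are bounded below and bounded in $L^2$. Let $\chi$ bound $\Lambda_\theta(2\alpha)-2\Lambda_\theta(\alpha)$. For every risk factor $\alpha$, we give a policy gradient algorithm that uses
$$\epsilon^{-3}\exp\Big((2m\chi+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)=\epsilon^{-3-o(1)}$$
transitions as $\epsilon\to0$. It needs no critic, resets or recurrent state. For every attainable $\chi$, including all $0<\chi\le2\ln\cosh(\alpha/2)$, we prove a worst-case lower bound for all algorithms that matches this expression, including the constant $2m\chi$. Policy evaluation obeys the same law with $\epsilon^{-2}$ in place of $\epsilon^{-3}$. The algorithm recovers the effect of long, costly excursions by extrapolating from short windows of the trajectory.

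## 1 Introduction

The long-run exponential cost protects a controller against errors in its model: it equals a worst-case average cost with a relative entropy penalty [1]. It is hard to learn from data, because the sample paths that determine it are exponentially rare.

Moharrami, Murthy, Roy and Srikant [16] gave a trajectory-based policy gradient algorithm for this criterion, extending the regenerative method of Marbach and Tsitsiklis [15]. They observed that the regenerative noise can have infinite variance, and they obtained almost sure convergence in finite MDPs through a smooth truncation. Their work leaves a basic question. Must a method that uses only costs and policy scores pay a worse power of $1/\epsilon$ as the risk factor grows?

We answer this question under a mixing condition that includes the setting of [16] and allows continuous and partially observed states. The power does not change: it is $2$ for evaluation and $3$ for optimization. Risk sensitivity does have a worst-case price, but the price is subpolynomial, and we find the exact leading term of its logarithm.

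We first express the cost and its gradient through generating functions of short-window statistics. After multiplication by a Fredholm determinant, these functions have superexponentially decaying coefficients. Small convex programs therefore recover the cost and gradient from windows of length $o(\ln(1/\epsilon))$. We combine this with variance reduction. For the converse, we build MDPs in which each step of progress requires detecting a new signal that is carried only by rare, costly windows.

**Related Work:** Convergent learning schemes for this criterion go back to [5, 6, 7]. Finite-sample results are available for linear-quadratic models [24], finite horizons [12] and discounted formulations [4, 17]. These works do not give the sample complexity of the problem studied here. Estimating $\Lambda_\theta$ also means estimating a scaled cumulant generating function, and the limitations of empirical estimators for it are discussed in [20].

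In the risk-neutral case, recursive variance reduction achieves $\epsilon^{-3}$ [13, 23], and we use that recursion. The $\epsilon^{-3}$ lower bounds of [2, 18] concern oracle models; the authors of [18] note that theirs does not directly cover observed MDP trajectories. An $\epsilon^{-2}$ bound for trajectories, under gradient domination, appears in [8]. Our lower bound allows observed states and arbitrary actions. It borrows from [2] the idea of forcing progress one stage at a time.

The closest extrapolation method is that of Dann et al. [9], who predict rewards in low-rank episodic MDPs from short rollouts by the Cayley–Hamilton theorem. They also hide latent states behind random labels, as we do. Our operators may have infinite rank. Accelerating convergence with determinants is the idea behind cycle expansions [3], and our fitting step is a constrained form of Padé approximation. A related tradeoff between window length and variance occurs in off-policy evaluation [14].

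**Notation:** We write $\ell(\epsilon)=\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Unless stated otherwise, $\mathrm{Const}$, $O(\cdot)$ and $o(\cdot)$ depend only on the quantities $\alpha,m,D,B$ below. The $j$th coefficient of a power series $F$ is $F_j$, and $*$ denotes convolution.

## 2 Uniformly Mixing MDPs and the Exponential Cost

Consider an MDP $\{\Phi_t,U_t\}$ with standard Borel state and action spaces $\mathcal X,\mathcal A$ and cost $C(x,a)\in[0,1]$. For $\theta\in\mathbb R^l$, the policy has a positive density $\mu_\theta(x,a)$ with respect to a kernel that does not depend on $\theta$. Let $P_\theta$ be the resulting state transition kernel.

**Assumption 1.** There are $m\ge1$, $D>1$ and a probability measure $\nu$ such that, for all $\theta$ and $x$,
$$P^m_\theta(x,dy)=p_\theta(x,y)\nu(dy),\qquad p_\theta\ge1/D,\qquad \|p_\theta(x,\cdot)\|_{L^2(\nu)}\le D.$$

**Assumption 2.** The function $\ln\mu_\theta(x,a)$ is twice differentiable in $\theta$. Its gradient and Hessian have norm at most $B$, where $B>0$.

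The MDPs of [16] satisfy both assumptions after the cost is rescaled. There, the closure of $\{P_\theta\}$ is a compact set of primitive matrices, so one common power is uniformly positive. Assumption 1 also holds, with $m=1$, for $\Phi_{t+1}=f(\Phi_t,U_t)+\xi_t$ with bounded $f$ and standard Gaussian noise. Partial observation is covered by regarding the observation as part of the action, since its law does not depend on $\theta$.

Fix $\alpha>0$ and put
$$S_t=\sum_{i<t}C(\Phi_i,U_i),\qquad L_t=\sum_{i<t}\nabla\ln\mu_\theta(\Phi_i,U_i),\qquad \Lambda_\theta(\alpha)=\lim_{t\to\infty}\frac1t\ln\mathbb E_x^\theta e^{\alpha S_t}.$$
The limit exists and does not depend on $x$ (Lemma 1). We abbreviate $\Lambda_\theta=\Lambda_\theta(\alpha)$ and $\lambda_\theta=e^{m\Lambda_\theta}$. The relative second moment of $e^{\alpha S_t}$ grows at the rate
$$\chi_\theta=\Lambda_\theta(2\alpha)-2\Lambda_\theta(\alpha)\in[0,\alpha].$$

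**Assumption 3.** $\chi_\theta\le\chi$ for all $\theta$, where $\chi\in[0,\alpha]$.

This only names a parameter, because $\chi=\alpha$ is always valid.

Given $\theta_0$, we call $\theta$ an *$\epsilon$-solution* if
$$\|\nabla\Lambda_\theta\|\le\epsilon\quad\text{and}\quad\Lambda_\theta\le\Lambda_{\theta_0}.$$
The second condition excludes empty answers. For example, saturating a softmax policy makes the gradient small without using any data.

A *learner* knows $\alpha,m,D,B,\chi$, the spaces, the policy family and $\theta_0$. It does not know the transition kernel or the cost function. It follows one trajectory from an arbitrary initial state, observes states and costs, and chooses actions by any rule.

Let $N_{\rm opt}(\epsilon)$ be the least number of transitions with which some learner returns an $\epsilon$-solution with probability at least $3/4$ on every instance satisfying Assumptions 1–3. Define $N_{\rm eval}(\epsilon)$ in the same way for estimating $\Lambda_{\theta_0}$ to within $\epsilon$. The sizes of $\mathcal X$ and $\mathcal A$ and the dimension $l$ are unrestricted.

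## 3 Estimating the Cost from One Sample Path

The method of [16] averages the weight $H=e^{\alpha S_\tau-\Lambda\tau}$ over cycles of length $\tau$ between visits to a fixed state. Even independent costs show the difficulty.

Let the cost be $1$ with probability $e^{-\alpha}$ and $0$ otherwise, and regenerate at cost $0$. Then $\Lambda=\ln(2-e^{-\alpha})<\ln2$, and
$$\mathbb E[H;\tau>t]=e^{-\Lambda t},\qquad \mathbb P(\tau>t)=e^{-\alpha t}.$$
The cycles carrying the last $\epsilon$ of the mean thus occur about once in $\epsilon^{-\alpha/\Lambda}$ cycles. This exponent is unbounded in $\alpha$.

We use windows of fixed length instead. Let $\pi_\theta$ be the stationary law of $P_\theta$, and define
$$a_j=\mathbb E^\theta_{\pi_\theta}\big[e^{\alpha S_{mj}}\big],\qquad b_j=\mathbb E^\theta_{\pi_\theta}\big[e^{\alpha S_{mj}}L_{mj}\big],\qquad y_j(\theta)=(a_j,b_j).$$
Estimates $\hat y_j=(\hat a_j,\hat b_j)$, $0\le j\le n$, are *$\delta$-accurate at $\theta$* if $\|\hat y_j-y_j(\theta)\|\le\delta\lambda_\theta^j$ for every $j\le n$. Up to logarithms, they can be obtained from $e^{mn\chi}/\delta^2$ transitions.

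The ratio $a_n/a_{n-1}$ converges to $\lambda_\theta$, but in general only geometrically. Using it requires $n$ of order $\ln(1/\epsilon)$, and $e^{mn\chi}$ is then again a power of $1/\epsilon$. We need much shorter windows.

## 4 A Policy Gradient Formula Based on Short Windows

Fix $\theta$ and set $A(z)=\sum_ja_j\lambda_\theta^{-j}z^j$ and $G(z)=\sum_jb_j\lambda_\theta^{-j}z^j$. Both propositions of this section are proved in Appendix D.

**Proposition 1.** *Let Assumptions 1 and 2 hold. There are entire functions $d,M_0$ and a vector-valued entire function $M_1$, all with real coefficients, such that for $|z|<1$,*
$$d(z)(1-z)A(z)=M_0(z),\qquad d(z)^2(1-z)^2G(z)=M_1(z).$$
*They satisfy $d(1)=1$ and*
$$\nabla\Lambda_\theta=\frac{M_1(1)}{m\,M_0(1)}.$$
*All three are bounded in norm by $\exp(\mathrm{Const}(1+|z|^2))$. Moreover, $M_0(1)\ge1/\mathrm{Const}$, and $|d|\ge1/\mathrm{Const}$ on $[0,1]$.*

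For a constant $W$, write
$$w_j=\frac{W^{j+1}}{\sqrt{j!}},\qquad \bar w=\sum_jw_j,\qquad r_n=\sum_{i+j>n}w_iw_j.$$
Call a power series $F$ *admissible* if $\|F_j\|\le w_j$ for all $j$. By Cauchy's estimate on the circle $|z|=\sqrt j$, we can fix $W=W(\alpha,m,D,B)$ so that
$$d,\quad d^2,\quad M_0,\quad M_1,\quad (1-\zeta z)d(\zeta z),\quad (1-z)M_0(\zeta z)\tag{1}$$
are admissible for all $\theta$ and all $\zeta\in[0,1]$. We enlarge $W$ so that both lower bounds in Proposition 1 are at least $1/W$. Since $\sum_i\binom ki^{1/2}\le2^k$,
$$r_n\le\mathrm{Const}\,(2W)^n/\sqrt{n!}.\tag{2}$$

The function $d$ is unknown, so we fit a substitute. Given vectors $f_0,\dots,f_n$ and a tolerance $\sigma$, the routine $\mathsf E_\sigma$ looks for a real polynomial $p$ of degree at most $n$ such that
$$p(1)\ge\tfrac12,\qquad |p_j|\le w_j,\qquad \|(p*f)_j\|\le w_j+\bar w\sigma\quad(0\le j\le n).\tag{3}$$
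These are convex constraints in $n+1$ variables. If they are feasible, the routine takes the solution of least Euclidean norm and returns $p(1)^{-1}\sum_{j\le n}(p*f)_j$. When we apply it to a polynomial, we mean its coefficients of degree at most $n$.

The *reconstruction* from $\hat y$ has two steps.

1. For each $s\in\{0,\delta,2\delta,\dots\}\cap[0,\alpha+1]$, apply $\mathsf E_{n^2\delta}$ to $(1-z)\sum_j\hat a_je^{-mjs}z^j$. Let $\hat\Lambda$ be the largest $s$ for which it returns a value of at least $1/(2W)$. Call that value $\hat c$.
2. Apply $\mathsf E_{n^6\delta}$ to $(1-z)^2\sum_j\hat b_je^{-mj\hat\Lambda}z^j$. Divide the result by $m\hat c$ to obtain $\hat g$.

**Proposition 2.** *Let Assumptions 1 and 2 hold. There is a constant $n_0$ with the following property. If $n\ge n_0$, $r_n\le\delta\le n^{-8}$ and $\hat y$ is $\delta$-accurate at $\theta$, then the reconstruction succeeds and*
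$$|\hat\Lambda-\Lambda_\theta|+\|\hat g-\nabla\Lambda_\theta\|\le n^8\delta.$$

## 5 Intuition Behind the Two Bounds

This section is informal. The proofs are in the appendices.

### 5.1 The Algorithm

By (2), the extrapolation error is about $n^{-n/2}$. It reaches $\epsilon$ when $n\approx2\ell(\epsilon)$. Windows of $mn$ steps then increase the variance by $e^{mn\chi}\approx e^{2m\chi\ell(\epsilon)}$.

The reconstructed gradient is a biased, nonlinear function of the data, so we cannot apply variance reduction to it directly. We track the linear statistics $y_j(\theta)$ as $\theta$ moves, and reconstruct at each step.

### 5.2 The Lower Bound

Even a nearly constant transition density can pass a hidden signal through $n$ orthogonal coordinates, losing a factor of about $\sqrt n$ at each passage. Assumption 1 lets each passage last $m$ steps. A signal of size $\epsilon$ can therefore remain hidden for $2m\ell(\epsilon)$ steps.

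We let the signal survive with probability proportional to $e^{\alpha S_{mn}}$. Its information content is then $e^{mn\chi}$ times smaller than its squared effect on $\Lambda$. Finally, we make the learner detect about $1/\epsilon$ such signals in order, each one giving access to the next.

## 6 An Extrapolated Gradient Algorithm and Its Optimality

Take $n_0$ to be a sufficiently large constant, and let $n$ be the least integer $n\ge n_0$ with $4n^8r_n\le\epsilon$. Put
$$\delta=\frac{\epsilon}{4n^8},\qquad V=e^{mn\chi}\ln^6\frac1\delta,\qquad q=\Big\lfloor\frac1{n\delta}\Big\rfloor,\qquad I=\Big\lceil\frac{4\alpha}{\delta\epsilon}\Big\rceil+1.$$

Cut the trajectory into consecutive *blocks*. Each has $m\lceil3D\ln(1/\delta)\rceil$ burn-in steps followed by a window of $mn$ steps. For a block, let
$$Y_\theta=\big(e^{\alpha S_{mj}},\ e^{\alpha S_{mj}}L_{mj}\big)_{0\le j\le n},$$
where the sums start at the beginning of the window and the scores are evaluated at $\theta$. Iteration $i=0,1,\dots$ follows the policy $\theta_i$ and does the following.

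1. If $q$ divides $i$, let $\hat y$ be the average of $Y_{\theta_i}$ over $\lceil V/\delta^2\rceil$ blocks.
2. Otherwise, add to $\hat y$ the average of $Y_{\theta_i}-\varrho Y_{\theta_{i-1}}$ over $\lceil V/\delta\rceil$ blocks. Here $\varrho$ is the product of the ratios $\mu_{\theta_{i-1}}/\mu_{\theta_i}$ over the whole block.
3. Reconstruct $(\hat\Lambda,\hat g)$ from $\hat y$. Return $\theta_i$ if the reconstruction fails, if $\|\hat g\|\le3\epsilon/4$, or if $i=I$. Otherwise set $\theta_{i+1}=\theta_i-\delta\hat g/\|\hat g\|$.

The algorithm uses only the incurred costs and the probabilities and scores of its own actions.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\epsilon$ be sufficiently small in terms of $\alpha,m,D,B$. From any initial state, the following hold with probability at least $1-\epsilon$.*

*(i) Iteration $0$ estimates both $\Lambda_{\theta_0}$ and $\nabla\Lambda_{\theta_0}$ to within $\epsilon$. It uses at most $\epsilon^{-2}e^{(2m\chi+o(1))\ell(\epsilon)}$ transitions.*

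*(ii) The algorithm returns an $\epsilon$-solution. It uses at most $\epsilon^{-3}e^{(2m\chi+o(1))\ell(\epsilon)}$ transitions.*

*If $\mathcal X$ is finite and all constants may also depend on $|\mathcal X|$, one may set $w_j=0$ for $j>2|\mathcal X|+3$. The two counts then become $O(\epsilon^{-2}\ln^7(1/\epsilon))$ and $O(\epsilon^{-3}\ln^7(1/\epsilon))$.*

A converse needs the class to contain chains whose coefficient is near $\chi$. Call $\chi>0$ *attainable* if some finite, irreducible, uncontrolled chain with costs in $[0,1]$ has $\Lambda(2\alpha)-2\Lambda(\alpha)\ge\chi$ and satisfies Assumption 1 with constants $m$ and $D_0\in[1,D)$.

Independent Bernoulli costs with mean $1/(1+e^\alpha)$ have $D_0=1$ and coefficient $2\ln\cosh(\alpha/2)$. Hence every $0<\chi\le2\ln\cosh(\alpha/2)$ is attainable, for all $m$ and $D$. This endpoint is within $2\ln2$ of the universal upper bound $\alpha$.

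**Theorem 2.** *Fix $\alpha,B>0$, $m\ge1$, $D>1$ and an attainable $\chi$. As $\epsilon\to0$,*
$$N_{\rm eval}(\epsilon)=\epsilon^{-2}e^{(2m\chi+o(1))\ell(\epsilon)},\qquad N_{\rm opt}(\epsilon)=\epsilon^{-3}e^{(2m\chi+o(1))\ell(\epsilon)},$$
*where $o(1)$ may also depend on $\chi$. The lower bounds already hold for finite MDPs, whose sizes grow with $1/\epsilon$, and $l=O(\ln(1/\epsilon))$ parameters.*

The proofs are in Appendices B and C.

## 7 Conclusion

Under Assumptions 1 and 2, the exponential cost can be evaluated with $\epsilon^{-2-o(1)}$ transitions and optimized to stationarity with $\epsilon^{-3-o(1)}$ transitions, for every risk factor. For attainable $\chi$, the remaining factor is $e^{(2m\chi+o(1))\ell(\epsilon)}$ in both problems. Making full use of the observed states cannot reduce it in the worst case.

These results are asymptotic in $\epsilon$. Our constants grow very quickly with $De^{\alpha m}$, and the algorithm needs bounds on $m,D,B$. We claim neither practical efficiency at moderate accuracy nor global optimality. Choosing the window length and the envelope $w_j$ from data is a natural next problem.

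## A Background

Besides Perron–Frobenius theory for finite matrices [22], we use three classical results.

**Jentzsch's theorem** [21, Section V.6]. A Hilbert–Schmidt operator on $L^2(\nu)$ with a strictly positive kernel has a positive eigenvalue with an almost everywhere positive eigenfunction.

**Carleman's inequality** [11, Section XI.6]. Let $R$ be Hilbert–Schmidt with eigenvalues $\xi_i$, counted with algebraic multiplicity. Then $\sum|\xi_i|^2\le\|R\|_{HS}^2$. The functions $\mathcal D(z)=\prod_i(1-z\xi_i)e^{z\xi_i}$ and $\mathcal D(z)(I-zR)^{-1}$ extend to entire functions, and both have norm at most $\exp(\frac12+\frac12|z|^2\|R\|^2_{HS})$.

**Pinelis's inequality** (the Bernstein form of [19, Theorem 3.4]). Consider a martingale in a Hilbert space, started at zero. Suppose its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then its norm ever reaches $t$ with probability at most $2\exp(-t^2/(2v+2at/3))$.

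The next lemma collects standard facts about the twisted kernel, with uniform constants. Fix $\theta$ and define
$$Qf(x)=\mathbb E^\theta_x[e^{\alpha S_m}f(\Phi_m)],\qquad Q'f(x)=\mathbb E^\theta_x[e^{\alpha S_m}L_mf(\Phi_m)].$$
Put $K=De^{\alpha m}$ and $\rho=1-K^{-3}$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(i) There is a function $h$ with $Qh=\lambda_\theta h$, $\nu(h)=1$ and $K^{-1}\le h\le K^2$. Consequently $K^{-3}\le\lambda_\theta^{-j}Q^j1\le K^3$.*

*(ii) The Markov kernel $\check Qf=Q(hf)/(\lambda_\theta h)$ contracts oscillations by the factor $\rho$. Let $\check\pi$ be its stationary law.*

*(iii) The cost $\Lambda_\theta$ is $B$-Lipschitz and $m\nabla\Lambda_\theta=\check\pi(Q'h/(\lambda_\theta h))$. For $\|\Delta\|\le1$,*
$$|\Lambda_{\theta+\Delta}-\Lambda_\theta-\langle\nabla\Lambda_\theta,\Delta\rangle|\le\mathrm{Const}\|\Delta\|^2.$$

*Proof.* The kernel of $Q$ lies between $p_\theta$ and $e^{\alpha m}p_\theta$. Thus $\|Q\|_{HS}\le K$ and $\|Qf\|_\infty\le K\|f\|_2$.

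Take the eigenpair $(\lambda,h)$ from Jentzsch's theorem with $\nu(h)=1$, and define $h=Qh/\lambda$ everywhere. Then $h$ is bounded and $h\ge1/(D\lambda)$. Hence $\lambda^{-j}Q^j1$ is bounded above and away from zero. So the limit defining $\Lambda_\theta$ exists, and $\lambda=\lambda_\theta\in[1,e^{\alpha m}]$. Also $\|h\|_\infty\le K\|h\|_2\le K\|h\|_\infty^{1/2}$. This proves (i). Part (ii) follows from $\check Q(x,dy)\ge K^{-3}h(y)\nu(dy)$.

The likelihood ratio of $t$ steps under $\theta+\Delta$ and $\theta$ lies between $e^{-tB\|\Delta\|}$ and $e^{tB\|\Delta\|}$. This gives the Lipschitz bound. For $t=m$, the ratio equals $1+\langle L_m,\Delta\rangle+O(\|\Delta\|^2)$.

Write the eigenfunction at $\theta+\Delta$ as $hf$, so that $K^{-3}\le f\le K^3$. Its eigenequation becomes
$$\frac{\lambda_{\theta+\Delta}}{\lambda_\theta}f=\check Qf+\Big\langle\frac{Q'(hf)}{\lambda_\theta h},\Delta\Big\rangle+O(\|\Delta\|^2).$$
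In particular $f=\check Qf+O(\|\Delta\|)$, so (ii) gives $f=\check\pi(f)+O(\|\Delta\|)$. Integrate the display against $\check\pi$, divide by $\check\pi(f)$ and take logarithms. This proves (iii). ∎

## B Proof of Theorem 1

We count the transitions, show that $\hat y$ stays accurate, and then show descent.

### Step 0, Counting transitions

By (2), $\ln(1/r_n)\ge\frac12n\ln n-O(n)$. Hence $n\le(2+o(1))\ell(\epsilon)$, and a block has $O(\ln(1/\delta))$ steps. Iteration $0$ uses $\lceil V/\delta^2\rceil$ blocks. The whole run uses at most
$$(I/q+1)\lceil V/\delta^2\rceil+I\lceil V/\delta\rceil=O\big(nV/(\epsilon\delta^2)\big)$$
blocks. Every fixed power of $\ln(1/\epsilon)$ is $e^{o(\ell(\epsilon))}$, so these are the counts in (i) and (ii).

### Step I, Accuracy of the window statistics

Call $q$ consecutive iterations that start at a multiple of $q$ an *epoch*. Condition on the history at the start of an epoch, and let $\lambda_*$ be the value of $\lambda_\theta$ at its first parameter. Use the Hilbert norm $\|y\|_*^2=\sum_{j\le n}\lambda_*^{-2j}\|y_j\|^2$.

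The parameter moves by at most $q\delta\le1/n$ during the epoch. By Lemma 1(iii),
$$e^{-mB}\le(\lambda_{\theta_i}/\lambda_*)^j\le e^{mB}\qquad(j\le n).\tag{4}$$
For a block, let $\Xi^2=\sum_{j\le n}\lambda_*^{-2j}e^{2\alpha S_{mj}}$. Apply Lemma 1(i) with risk factor $2\alpha$, and use Assumption 3 and (4). This gives
$$\mathbb E[\Xi^2\mid\text{past}]=O(ne^{mn\chi}),\qquad \Xi\le\sqrt{n+1}\,e^{\alpha mn}=\delta^{-o(1)}.$$
By Assumption 2, $|\varrho-1|=O(\delta\ln(1/\delta))$, and each score changes by at most $B\delta$ in one iteration. Therefore
$$\|Y_{\theta_i}\|_*=O(n\Xi),\qquad \|Y_{\theta_i}-\varrho Y_{\theta_{i-1}}\|_*=O\big(n\delta\ln(1/\delta)\,\Xi\big).$$

Center each term entering $\hat y$ at its conditional mean given the preceding blocks. The centered sums form a martingale with increments at most $\delta^{2-o(1)}$. Its total conditional second moment over the epoch is at most
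$$\mathrm{Const}\,n^3e^{mn\chi}\Big(\frac{\delta^2}V+\frac{q\delta^3\ln^2(1/\delta)}V\Big)=O\Big(\frac{\delta^2}{\ln^2(1/\delta)}\Big).$$
By Pinelis's inequality, its norm stays below $\delta/\ln^{1/4}(1/\delta)$ except with probability $2\exp(-\ln^{3/2}(1/\delta)/\mathrm{Const})$.

It remains to bound the bias. If a block starts at $x$, the conditional means of $Y_{\theta_i}$ and $\varrho Y_{\theta_{i-1}}$ equal $\mathbb E_x^\theta Y_\theta$ at $\theta=\theta_i$ and $\theta=\theta_{i-1}$, respectively. Since $P_\theta^m\ge\nu/D$, the burn-in brings the state within $\delta^3$ of $\pi_\theta$ in total variation. Lemma 1(i) then gives
$$\|\mathbb E_x^\theta Y_\theta-y(\theta)\|_*=O(n^{3/2}\delta^3).$$
The differences $y(\theta_i)-y(\theta_{i-1})$ telescope, so the accumulated bias is $O(qn^{3/2}\delta^3)=o(\delta)$.

There are $O(\delta^{-2})$ epochs. By a union bound and (4), with probability at least $1-\epsilon$, the estimate $\hat y$ is $\delta$-accurate at every iteration.

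### Step II, Descent

On this event, Proposition 2 shows that every reconstruction succeeds with error at most $\epsilon/4$. This proves (i).

If $\|\hat g\|>3\epsilon/4$, then $\langle\nabla\Lambda_{\theta_i},\hat g/\|\hat g\|\rangle\ge\epsilon/2$. By Lemma 1(iii) and the choice of $n_0$,
$$\Lambda_{\theta_{i+1}}\le\Lambda_{\theta_i}-\delta\epsilon/2+\mathrm{Const}\,\delta^2\le\Lambda_{\theta_i}-\delta\epsilon/4.$$
Since $0\le\Lambda_\theta\le\alpha$, the algorithm stops before iteration $I$, with $\|\hat g\|\le3\epsilon/4$. Its output is an $\epsilon$-solution. This proves (ii).

For finite $\mathcal X$, Remark 1 in Appendix D permits $w_j=0$ for $j>2|\mathcal X|+3$. Then $r_n=0$ for $n\ge4|\mathcal X|+6$, so $n$ is bounded. The same argument gives the last two counts. ∎

## C Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, Step 0 builds a hidden channel. Step I measures its effect on the cost, and Step II bounds the information it reveals. Steps III and IV turn it into an optimization problem. Symbols introduced in this appendix are local to it.

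Fix $\chi_0\in(0,\chi)$. Take a chain that shows $\chi$ is attainable and scale its cost down. By continuity, we obtain a finite primitive chain $X_t$, with kernel $P$ and cost $c$, such that $\max c<1$ and its coefficient equals $\chi_0$. Write $\Lambda_0$ for its exponential cost. It suffices to prove both lower bounds with $\chi_0$ in place of $\chi$. Constants may now depend on this chain, and $n$ is large.

Let $h$ be the right Perron vector of $e^{\alpha c(x)}P(x,y)$. Let $\check{\mathbb E}$ refer to the stationary chain with kernel $\check P(x,y)=P(x,y)h(y)/Ph(x)$. Put
$$v(x,y)=\gamma\Big(\frac{h(y)}{Ph(x)}-1\Big),\qquad q(x)=e^{\alpha(c(x)-1)}\le1,$$
where $\gamma>0$ is chosen so that $|v|\le1$. Then $\sum_yP(x,y)v(x,y)=0$, and
$$\sum_y\check P(x,y)v(x,y)=\gamma^{-1}\sum_yP(x,y)v(x,y)^2\ge0.$$
The last quantity is positive for some $x$. Otherwise $e^{\alpha S_t-t\Lambda_0}=h(X_0)/h(X_t)$ almost surely, which would force $\chi_0=0$.

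Set $\kappa=1/(\sqrt n\ln^2n)$ and $\beta=\kappa^{n+1}$, and define
$$Y_r=\beta\,v(X_{r+mn},X_{r+mn+1})\prod_{i=r}^{r+mn-1}q(X_i),\qquad s=s_n=\check{\mathbb E}Y_0.$$
Given $X_0$, the density of $t$ twisted steps with respect to $P$ is $e^{\alpha S_t-t\Lambda_0}h(X_t)/h(X_0)$. Perron–Frobenius theory for $e^{2\alpha c(x)}P(x,y)$ therefore gives
$$s\asymp\beta e^{mn(\Lambda_0+\chi_0-\alpha)},\qquad \max_x\mathbb E_xY_0^2=O\big(\beta^2e^{mn(2\Lambda_0+\chi_0-2\alpha)}\big)=O(s^2e^{-mn\chi_0}).\tag{5}$$
In particular, both $s$ and $\beta$ are $n^{-n/2+o(n)}$, and $s_{n+1}\ge s_n/n$ for large $n$.

Choose the largest $n$ with $s_n\ge\epsilon\ln^6(1/\epsilon)$. Then
$$n=(2+o(1))\ell(\epsilon),\qquad \epsilon\ln^6(1/\epsilon)\le s\le n\epsilon\ln^6(1/\epsilon).\tag{6}$$
We may assume that the learner uses $N\le s^{-7/2}$ transitions, since both lower bounds hold otherwise.

### Step 0, A hidden channel

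Let $\mathcal Z$ be a Boolean cube with $n<|\mathcal Z|\le2n$. Take $n$ distinct nonconstant Walsh characters and multiply them by independent random signs. Products of consecutive signs are independent. By Hoeffding's inequality and a union bound over $\mathcal Z^2$, some choice gives orthonormal, mean-zero functions $\psi_j:\mathcal Z\to\{\pm1\}$ with
$$\Big|\sum_{j=1}^{n-1}\psi_j(z)\psi_{j+1}(z')\Big|\le\sqrt n\ln n\qquad\text{for all }z,z'.$$

Attach to the base state $x$ a queue of $m$ registers with values in $\mathcal Z$. For an *input* $u\in[-1,1]$, the kernel $P^{(u)}$ acts as follows.

1. Remove the front register $z$. Draw the next base state $y$ and a value $z'$ with probability
$$\frac{P(x,y)}{|\mathcal Z|}\Big[1+\kappa u\psi_1(z')+\kappa\sum_{j=1}^{n-1}\psi_j(z)\psi_{j+1}(z')+\kappa\psi_n(z)v(x,y)\Big].$$
2. Put $z'$ at the back of the queue.
3. Keep each register independently with probability $q(x)$, and otherwise redraw it uniformly.

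The bracket is $1+O(1/\ln n)$ and the probabilities sum to one. The kernel is affine in $u$. With $\kappa=0$, its $m$-step kernel would be $P^m$ times the uniform law on the registers. The actual $m$-step kernel differs from this by a factor $1+o(1)$. Hence $P^{(u)}$ is primitive, and since $D_0<D$, it satisfies Assumption 1 with constants $m,D$.

Start the registers uniformly. Allow the input $u_t$ to depend on $X_0,\dots,X_t$ and on outside randomness, on which we condition. Consider the joint density of the base path and the current registers, relative to the law of $P$ times the uniform law. By induction it is a product over the registers of functions $f_0+\sum_jf_j\psi_j$. Indeed, operation 1 changes the front function by
$$f_0\leftarrow f_0+\kappa vf_n,\qquad f_1\leftarrow\kappa uf_0,\qquad f_{j+1}\leftarrow\kappa f_j\quad(1\le j<n),$$
with old values on the right. Operation 3 multiplies every $f_j$ with $j\ge1$ by $q(x)$.

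Let $F_t$ be the coefficient $f_0$ of the front register at time $t$. Then $F_t=1$ for $t<m(n+1)$, and
$$F_{t+m}=F_t+u_{t-mn}Y_{t-mn}F_{t-mn}\qquad(t\ge mn).\tag{7}$$
The likelihood ratio of the base path up to time $t$ is $Z_t=F_tF_{t+1}\cdots F_{t+m-1}$.

Say that distinct indices $r,r'$ *conflict* if $r\equiv r'\pmod m$ and $|r-r'|\le mn$. For a finite set $\mathcal I$, let $Z(\mathcal I)$ be the sum of $\prod_{r\in\mathcal S}u_rY_r$ over all conflict-free $\mathcal S\subseteq\mathcal I$. By (7), $Z_t=Z(\{0,\dots,t-mn-1\})$.

Let $\mathcal N_r$ consist of $r$ and the at most $2n$ indices that conflict with it. For $r\in\mathcal I$,
$$Z(\mathcal I)=Z(\mathcal I\setminus\{r\})+u_rY_rZ(\mathcal I\setminus\mathcal N_r).$$
We have $|Y_r|\le\beta$ and $(1-2\beta)^{-2n}\le2$. Induction on $|\mathcal I|$, as in [10], gives
$$Z(\mathcal I)>0,\qquad \big|Z(\mathcal I)/Z(\mathcal I\setminus\{r\})-1\big|\le2\beta.\tag{8}$$
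In particular $|\ln Z_t|\le4\beta t$. The channel therefore changes the exponential cost by at most $4\beta$, at every risk factor.

### Step I, Effect of the input on the cost

Let $\Psi(u)$ be the exponential cost of $P^{(u)}$ with cost $c$. It is smooth in $u$, because it is the logarithm of a simple Perron eigenvalue.

**Lemma 2.** *For all $u\in[-1,1]$, we have $s/2\le\Psi'(u)\le2s$.*

*Proof.* Changing to the twisted chain gives $\Psi(u)=\Lambda_0+\lim_tt^{-1}\ln\check{\mathbb E}Z_t$. With $\mathcal I=\{0,\dots,t-mn-1\}$,
$$\partial_u\check{\mathbb E}Z_t=\sum_{r\in\mathcal I}\check{\mathbb E}\big[Y_rZ(\mathcal I\setminus\mathcal N_r)\big].$$
Let $Z^{(r)}$ be the value of $Z$ after deleting all indices within distance $n^2$ of $r$. By (8), both $Z_t$ and $Z(\mathcal I\setminus\mathcal N_r)$ equal $Z^{(r)}(1+O(n^2\beta))$.

The variable $Z^{(r)}$ depends only on the states at distance at least $n^2/2$ from $[r,r+mn+1]$. Also, $\check P^j(x,y)$ equals the stationary probability of $y$ times $1+O(e^{-j/\mathrm{Const}})$. By the Markov property, the conditional mean of $Y_r$ given those states is $s+O(\beta e^{-n^2/\mathrm{Const}})$.

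Each summand is therefore $(s+O(n^2\beta^2))\check{\mathbb E}Z_t$, uniformly in $r,t,u$. Since $n^2\beta^2=o(s)$, the lemma follows by dividing by $t\,\check{\mathbb E}Z_t$, integrating in $u$ and letting $t\to\infty$. ∎

### Step II, Information revealed by the trajectory

We first hide the registers. Add to the state an index $J_t$, drawn afresh and uniformly from $\{1,\dots,M\}$ at each step. Relabel the pair (registers, index) by a fixed bijection. This preserves Assumption 1 and all costs.

Draw the bijection and the initial label uniformly, and reveal the bijection only as it is used. Until an index repeats, each new label is uniform among the unused labels, whatever the registers contain. The learner could generate these labels itself. A repeat has probability at most $(N+1)^2/M$, which is $o(1)$ for large $M$. We may thus treat the labels as outside randomness.

By (7) and (8), the conditional law of $X_{t+1}$ given the observed past has density
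$$1+u_{t-mn}Y_{t-mn}+O(n\beta^2)$$
with respect to $P(X_t,\cdot)$. Terms with a negative index are zero. Define the *ideal model* by dropping the error term.

The relative entropy between the two models is $O(n^2\beta^4)$ per step. Since $\beta=s^{1-o(1)}$ and $N\le s^{-7/2}$, the total is $o(1)$. It suffices to work in the ideal model, with success probability $3/4-o(1)$.

**Lemma 3.** *Run the same learner in two ideal models that differ only in their inputs. Suppose that along every history at most $N_0$ inputs differ. Then the relative entropy between the two laws is at most $\iota N_0$, where $\iota=\mathrm{Const}\,s^2e^{-mn\chi_0}$.*

*Proof.* Use the chain rule and bound relative entropy by the chi-square divergence. The total is at most $\mathrm{Const}\sum_r\mathbb E[\mathbf 1\{u_r\ne u_r'\}Y_r^2]$. The indicator is determined before $X_{r+1}$ is drawn. The next $mn+1$ base transitions have conditional density at most $(1+\beta)^{mn+1}\le2$ with respect to $P$. Now apply (5). ∎

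For evaluation, take a single action and compare $u\equiv0$ with $u\equiv1$. Both instances satisfy Assumptions 1–3. Their costs differ by at least $s/2>2\epsilon$. Pinsker's inequality and Lemma 3 force $\iota N\ge1/4$. By (6),
$$N_{\rm eval}(\epsilon)\ge\epsilon^{-2}e^{(2m\chi_0-o(1))\ell(\epsilon)}.$$

### Step III, A policy family whose solutions reveal a secret

Put $T=\lfloor1/(n^2s)\rfloor$ and $k=\lceil5\log_2(1/\epsilon)\rceil$. Let $\omega_0=(1,\dots,1)$. Draw the secrets $\omega_1,\dots,\omega_T$ independently and uniformly from $\{\pm1\}^k$.

**Actions and costs.** There is one idle action. For $w\in\{\pm1\}^k$, there are also:

- *tests* $(i,w)$, with $0\le i\le T$;
- *probes* $(i,w,j,b)$, with $0\le i<T$, $1\le j\le k$ and $b=\pm1$.

Such an action has *stage* $i$, and it is *valid* if $w=\omega_i$. Let $\mathrm{rew}(a)=(T+i)/(2T)$ for a valid test, and $0$ for all other actions. Let $u(a)=-1$ for a valid probe with $b=\omega_{i+1,j}$, and $0$ for all other actions. Action $a$ applies the kernel $P^{(u(a))}$ and costs
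$$C(x,a)=c(x)+\alpha^{-1}\ln\Big(1+\frac{1-\mathrm{rew}(a)}n\Big)\in[0,1].$$

**Policies.** Let $H(y)=1/(1+e^{1/y-1/(1-y)})$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. It is smooth, $H'>0$ on $(0,1)$, $H(y)+H(1-y)=1$, and $H(1/4)<0.07$.

Write $\theta=k^4(p,\xi_0,\dots,\xi_7)$, with $p\in\mathbb R$ and $\xi_i\in\mathbb R^k$. Indices of $\xi$ are read modulo $8$. The coordinate $p$ selects the current stage, and $\xi_i$ holds a guess of $\omega_i$. Put
$$g(p)=H\Big(\frac{p+1}2\Big)-H\Big(\frac p2\Big),\qquad \phi=\prod_{i=0}^7\prod_{j=1}^kH(3-|\xi_{ij}|).$$
The function $g$ is positive exactly on $(-1,2)$, and its integer translates sum to one. Give the actions the weights
$$\begin{aligned}f_{(i,w)}&=\phi\,g(p-i)\prod_{j}H(w_j\xi_{ij}-1),\\ f_{(i,w,j,b)}&=\frac1kH(3-|p-i|)\,H\Big(\frac12+\frac{b\,\xi_{i+1,j}}8\Big)\prod_{j'}H(w_{j'}\xi_{ij'}).\end{aligned}$$
At each stage, at most one word $w$ has nonzero weight. So the test weights sum to at most $1$ and the probe weights to at most $6$.

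Set $\mu_\theta(a)=(f_a+1/|\mathcal A|)/16$ for tests and probes. The idle action receives the remaining probability, which is at least $1/2$. This family depends on neither the state nor the secrets. Let $\theta_0$ correspond to $p=1/2$ and all $\xi_{ij}=2$.

**The assumptions hold.** Each $f_a$ is a product of $O(k)$ factors $f$ with values in $[0,1]$. Each factor satisfies $|f^{(r)}|\le\mathrm{Const}\,f\ln^{2r}(e/f)$ for $r=1,2$. For $H$ this follows by differentiation. For $g$ it holds because $g$ is a rescaled copy of $H$ near each end of its support and is positive in between.

Since $\ln|\mathcal A|=O(k)$, the derivatives in $(p,\xi)$ obey
$$\|\nabla^rf_a\|\le\mathrm{Const}\,k^rf_a\ln^{2r}(e/f_a)\le\mathrm{Const}\,k^{3r}\mu_\theta(a).$$
Summing over $a$ gives the corresponding bound for the idle action. After rescaling by $k^4$, we get $\|\nabla^r_\theta\ln\mu_\theta\|=O(k^{-r})$, so Assumption 2 holds.

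The kernel under $\theta$ is $P^{(u)}$ with $u=\sum_a\mu_\theta(a)u(a)$, so Assumption 1 holds. Finally, $\chi_\theta=\chi_0+O(\beta+1/n)<\chi$.

**The objective.** Put $\mathcal R=\sum_af_a\,\mathrm{rew}(a)$ and $\mathcal H=-\sum_af_a\,u(a)$. Because $P^{(u)}$ is affine in $u$,
$$\Lambda_\theta=\ln\mathsf A_\theta+\Psi(\bar u_\theta),$$
where
$$\mathsf A_\theta=1+\frac{1-\sum_a\mu_\theta(a)\mathrm{rew}(a)}n,\qquad \bar u_\theta=\frac{1+1/n}{\mathsf A_\theta}\sum_a\mu_\theta(a)u(a)\in[-1,0].$$
Differentiating and using Lemma 2 gives
$$\nabla\Lambda_\theta=-\frac{1+o(1)}{16n}\big(\nabla\mathcal R+\eta\nabla\mathcal H\big),\qquad \eta=\eta(\theta)\in[ns/3,\,3ns].\tag{9}$$

**Lemma 4.** *Every $\epsilon$-solution has $\operatorname{sign}(\xi_T)=\omega_T$.*

*Proof.* Suppose that $\Lambda_\theta\le\Lambda_{\theta_0}$ and $\operatorname{sign}(\xi_T)\ne\omega_T$. We show that the gradient has norm greater than $\epsilon$.

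At $\theta_0$ we have $\mathcal R\ge g(1/2)/2>0.43$. Since $\Psi$ varies by $O(s)$, it follows that $\mathcal R\ge0.43-O(ns)\ge1/4$ at $\theta$.

Write $\mathcal R=\phi\sum_ig(p-i)R_i$, where
$$R_i=\frac{T+i}{2T}\prod_jH(\omega_{ij}\xi_{ij}-1)$$
for $0\le i\le T$, and $R_i=0$ otherwise. Then $\phi\ge1/4$, all $|\xi_{ij}|<3$, and $R_T=0$.

*Case 1: some $i,j$ satisfy $|p-i|<2$, $R_i>0$ and $\omega_{i+1,j}\xi_{i+1,j}<2$.* Here $0\le i<T$. Differentiate in the direction that increases $\omega_{i+1,j}\xi_{i+1,j}$.

Only stages $i'$ with $|p-i'|<3$ contribute. Apart from $\phi$, they involve at most seven consecutive blocks $\xi_{i'}$ and $\xi_{i'+1}$, and these are distinct modulo $8$. Hence every factor in $\mathcal R$ and $\mathcal H$, including $\phi$, has a nonnegative derivative in this direction.

The probe $(i,\omega_i,j,\omega_{i+1,j})$ contributes $H'(y)/(8k)$ for some $y\in[1/8,3/4]$, because its other $H$-factors equal $1$. So this component of $\nabla\mathcal R+\eta\nabla\mathcal H$ is at least $\eta/(\mathrm{Const}\,k)$.

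*Case 2: there are no such $i,j$.* Then whenever $|p-i|<2$, either $R_i=0$ or $R_{i+1}=(T+i+1)/(2T)\ge R_i+1/(2T)$. Thus every term of
$$\partial_p\mathcal R=\frac\phi2\sum_iH'\Big(\frac{p-i}2\Big)(R_{i+1}-R_i)$$
is nonnegative.

Take $i$ with $p-i\in[1/2,3/2)$. If $R_i>0$, then $R_{i+1}-R_i\ge1/(2T)$. If $R_i=0$, the same alternative shows that stage $i-1$ contributes nothing to $\mathcal R$. Only stages $i+1$ and $i+2$ remain, and $g(p-i-2)\le H(1/4)$. Hence $R_{i+1}\ge1/4-0.07\ge1/(2T)$.

In both situations, $\partial_p\mathcal R\ge1/(\mathrm{Const}\,T)$. Also $|\partial_p\mathcal H|=O(1)$ and $\eta T\le3/n$. So $\partial_p\mathcal R+\eta\,\partial_p\mathcal H\ge\eta$.

In either case, (9) and the rescaling give $\|\nabla_\theta\Lambda_\theta\|\ge s/(\mathrm{Const}\,k^5)$. By (6), this exceeds $\epsilon$. ∎

### Step IV, The secrets must be learned in order

After its $N$ transitions, let the learner play the test $(T,\operatorname{sign}\xi_T)$ computed from its output, with any convention at zero. Let $\tau_i$ be the first time it plays a valid action of stage at least $i$. These times are nondecreasing in $i$. By Lemma 4, success implies $\tau_T\le N$.

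Put $N_0=\lfloor1/(200\iota)\rfloor$. For $1\le i\le T$, let
$$\mathcal E_i=\{\tau_i\le N,\ \tau_i\le\tau_{i-1}+N_0\}.$$
We claim that $\mathbb P(\mathcal E_i)\le1/10$ in the ideal model, averaged over the secrets.

Consider two modified ideal models. Both respond to every action of stage at least $i$ as if it were invalid.

- Under $\mathbb P'$, all probes of stage $i-1$ have input $0$.
- Under $\mathbb P''$, these probes have their true input before time $\tau_{i-1}+N_0$, and input $0$ from then on.

The original model and $\mathbb P''$ respond identically before time $\min(\tau_i,\tau_{i-1}+N_0)$. Therefore $\mathbb P(\mathcal E_i)=\mathbb P''(\mathcal E_i)$.

No valid probe of stage $i-1$ is played before $\tau_{i-1}$. So $\mathbb P'$ and $\mathbb P''$ differ in at most $N_0$ inputs. By Lemma 3 and Pinsker's inequality, their total variation distance is at most $1/20$.

Under $\mathbb P'$, the actions are independent of $\omega_i,\dots,\omega_T$. Hence $\mathbb P'(\mathcal E_i)\le(N+1)2^{-k}\le1/20$. This proves the claim.

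Suppose that $N\le TN_0/2$. If $\tau_T\le N$, then at least $T/2$ of the events $\mathcal E_i$ occur. By Markov's inequality this has probability at most $1/5$, which contradicts success probability $3/4-o(1)$. Thus, by (6),
$$N_{\rm opt}(\epsilon)>\frac{TN_0}2\ge\frac{e^{mn\chi_0}}{\mathrm{Const}\,n^2s^3}=\epsilon^{-3}e^{(2m\chi_0-o(1))\ell(\epsilon)}.$$
Letting $\chi_0\uparrow\chi$ completes the proof. ∎

## D Supporting Results of Section 4

### D.1 Proof of Proposition 1

Use the notation of Lemma 1, and put
$$T=Q/\lambda_\theta,\qquad T'=Q'/\lambda_\theta,\qquad \Pi f=h\,\check\pi(f/h),\qquad R=T-\Pi.$$
Then $T\Pi=\Pi T=\Pi^2=\Pi$. The identity $\Pi=\Pi T$ shows that the rank-one operator $\Pi$ maps $L^2(\nu)$ to bounded functions with norm at most $\mathrm{Const}$. Hence $\|R\|_{HS}\le\mathrm{Const}$.

For $j\ge1$ and bounded $f$,
$$R^jf=h\big(\check Q^j(f/h)-\check\pi(f/h)\big),$$
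so $\|R^jf\|_\infty\le\mathrm{Const}\,\rho^j\|f\|_\infty$. Since $R$ maps $L^2(\nu)$ boundedly to bounded functions, its spectral radius on $L^2(\nu)$ is at most $\rho$.

Let $\mathcal D$ be the determinant in Carleman's inequality. For $|u|\le\rho$ we have $|\ln(1-u)+u|\le|u|^2/(2(1-\rho))$. Thus $|\mathcal D|$ lies between two positive constants on the closed unit disc. Set $d=\mathcal D/\mathcal D(1)$. It has real coefficients because $R$ is real.

For $|z|<1$ we have $(I-zT)^{-1}=(I-zR)^{-1}+\frac z{1-z}\Pi$. Therefore
$$\mathcal V(z):=d(z)(1-z)(I-zT)^{-1}=(1-z)d(z)(I-zR)^{-1}+z\,d(z)\Pi$$
extends to an entire function. Its norm is at most $\exp(\mathrm{Const}(1+|z|^2))$, and $\mathcal V(1)=\Pi$.

The law $\pi_\theta=\pi_\theta P_\theta^m$ has a density of $L^2(\nu)$ norm at most $D$. For each unit vector $e$, the operator $\langle e,T'\rangle$ is dominated by $mBT$. The Markov property gives
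$$a_j\lambda_\theta^{-j}=\pi_\theta T^j1,\qquad b_j\lambda_\theta^{-j}=\sum_{i<j}\pi_\theta T^iT'T^{j-1-i}1.$$
The two identities and the growth bounds therefore hold with
$$M_0(z)=\pi_\theta\mathcal V(z)1,\qquad M_1(z)=z\,\pi_\theta\mathcal V(z)T'\mathcal V(z)1.$$
Finally, $M_0(1)=\pi_\theta(h)\check\pi(1/h)\ge K^{-3}$. By Lemma 1(iii),
$$M_1(1)=M_0(1)\,\check\pi(T'h/h)=M_0(1)\,m\nabla\Lambda_\theta.\qquad∎$$

**Remark 1.** If $\mathcal X$ is finite, replace $\mathcal D(z)$ by $\det(I-zR)=\mathcal D(z)e^{-z\operatorname{tr}R}$. All bounds persist, with constants that also depend on $|\mathcal X|$. Every function in (1) is then a polynomial of degree at most $2|\mathcal X|+3$.

### D.2 Proof of Proposition 2

The key point is that every feasible polynomial gives nearly the same answer as the true determinant.

**Lemma 5.** *Let $\tilde d$ and $M$ be admissible, and let $F$ be a power series with $\tilde dF=M$. Suppose that $\|f_j-F_j\|\le\sigma$ for $j\le n$. Then the value $v$ computed from any solution $p$ of (3) satisfies*
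$$\|\tilde d(1)v-M(1)\|\le4r_n+4(n+1)\bar w^2\sigma.$$
*If also $\tilde d(1)=1$ and $\sum_{j>n}w_j\le1/2$, then (3) has a solution.*

*Proof.* Put $q(z)=\sum_{j\le n}(p*f)_jz^j$ and $E=\tilde dq-pM$. For $j\le n$,
$$E_j=(\tilde d*p*(f-F))_j,$$
which has norm at most $\bar w^2\sigma$.

In degrees above $n$, the coefficients of $pM$ have total norm at most $r_n$. By (3), those of $\tilde dq$ have total norm at most $r_n+(n+1)\bar w^2\sigma$. Hence $\|E(1)\|\le2r_n+2(n+1)\bar w^2\sigma$. Dividing by $p(1)\ge1/2$ proves the bound.

For the last statement, take $p$ to be the truncation of $\tilde d$ at degree $n$. ∎

Now let $\hat y$ be $\delta$-accurate at $\theta$. For $s\ge\Lambda_\theta$, put $\zeta=e^{-m(s-\Lambda_\theta)}$. Lemma 1(i) gives $|A_j|\le K^3$ and $\|G_j\|\le K^3mjB$. Hence, for $j\le n$,
$$\begin{aligned}|\hat a_je^{-mjs}-A_j\zeta^j|&\le\delta,\\ |\hat a_je^{-mjs}-A_j|&\le\delta+O\big(n(s-\Lambda_\theta)\big),\\ \|\hat b_je^{-mjs}-G_j\|&\le\delta+O\big(n^2(s-\Lambda_\theta)\big).\end{aligned}\tag{10}$$

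*The estimate is not too small.* Take a grid point $s\in[\Lambda_\theta,\Lambda_\theta+\delta]$. Apply Lemma 5 with $F=(1-z)A$, $\tilde d=d$, $M=M_0$ and $\sigma=n^2\delta$. The routine succeeds and returns $M_0(1)+O(n^3\delta)$, which is at least $1/(2W)$ for large $n$. So $\hat\Lambda$ exists and $\hat\Lambda\ge\Lambda_\theta$.

*The estimate is not too large.* At $s=\hat\Lambda$, use the first line of (10) and apply Lemma 5 with
$$F=(1-z)A(\zeta z),\qquad \tilde d=(1-\zeta z)d(\zeta z),\qquad M=(1-z)M_0(\zeta z).$$
Here $M(1)=0$, so $(1-\zeta)|d(\zeta)|\,\hat c=O(n^3\delta)$. Since $|d(\zeta)|\ge1/W$ and $\hat c\ge1/(2W)$, we obtain $\hat\Lambda-\Lambda_\theta=O(n^3\delta)$.

*The gradient is accurate.* By (10), the two inputs at $\hat\Lambda$ are within $O(n^5\delta)\le n^6\delta$ of the coefficients of $(1-z)A$ and $(1-z)^2G$, respectively. A solution of (3) remains a solution when $\sigma$ increases. Apply Lemma 5 with $\sigma=n^6\delta$ to the pairs $(d,M_0)$ and $(d^2,M_1)$. The second step of the reconstruction succeeds, and
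$$\hat c=M_0(1)+O(n^7\delta),\qquad m\hat c\,\hat g=M_1(1)+O(n^7\delta).$$
Together with Proposition 1, $\|\nabla\Lambda_\theta\|\le B$ and $\hat c\ge1/(2W)$, this gives $\|\hat g-\nabla\Lambda_\theta\|=O(n^7\delta)$. Taking $n_0$ large completes the proof. ∎
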